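# Spontaneous reinforcement tunes linear Poisson assemblies to a timescale set by the STDP window

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Spike timing–dependent plasticity (STDP) keeps strengthening a neuronal assembly after its training has ended. The mean field theory of Ocker and Doiron predicts this growth but not its end. We determine where it stops for linear Poisson neurons with exponential synapses, a homeostatically fixed mean rate and slow additive STDP.

A window with a higher potentiation peak but a larger depression area defines a time $T_*$, which depends on the window alone. We prove that STDP brings the slowest time constant of the network close to $T_*$ and holds it there forever. This holds in every dense, well connected excitatory network whose weights have a positive floor. It requires fast synapses, a nearly balanced window, enough initial training, and weight bounds that permit $T_*$.

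For random assemblies of $N$ neurons with equal initial weights above threshold and a depression bias of order $1/N$, we also derive the exact mean field limit on finite time intervals. Under explicit conditions, the assembly stops at a distance of order $1/N$ from instability, and its reciprocal connectivity ends at the smallest value compatible with criticality. At that distance, noise correlations are of order one and the linear Fisher information about a sustained input is of order $N^2$.

## 2 Introduction

An assembly is a group of neurons whose mutual connections have been strengthened by shared experience. Ocker and Doiron [1] showed that Hebbian STDP can build assemblies from spike time correlations alone. In their model, homeostasis fixes the firing rates, and the STDP window has a slight excess of depression, comparable to one synaptic weight. Once training has carried the weights past a threshold, the assembly's own correlations continue to potentiate them.

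Where does this reinforcement stop? The equations of [1] describe a repeller and are not meant to give equilibria. They keep only the shortest paths through the network. With weights of order $1/N$, however, paths of every length contribute to covariances at the same order, and their sum diverges at the instability. One might therefore expect reinforcement to end either at the weight bounds or in runaway activity.

The exact STDP drift of a linear Poisson network is known [2], and it has been used to study the emergence and maintenance of assemblies [2,3]. A negative window integral is known to stabilize firing rates [4], and STDP in a single neuron favors inputs with brief correlations [5]. Separately, simulated networks with STDP can show signs of criticality [6]. The review [7] notes that such models usually need additional tuning. Analytical accounts of self-tuned criticality rely on other rules, such as anti-Hebbian plasticity [8] or homeostatic control of the weights, where the external input sets the distance to instability [9,10]. We know of no earlier result that derives this distance from a Hebbian window.

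Here we show that reinforcement can stop just short of instability, at a point that the window determines. A stronger assembly has slower correlations, and sufficiently slow correlations feel only the negative integral of the window. We prove that this feedback controls the full system of synaptic equations, with all paths and with hard bounds. We then follow a random assembly into the critical state and describe its wiring, variability and coding there.

## 3 Results

### 3.1 The STDP window defines a timescale

We consider $N$ excitatory neurons with spike counts $n_i$ and intensities

$$\lambda_i(s)=\mu+\sum_jW_{ij}x_j(s-),\qquad \tau\,dx_j=-x_j\,ds+dn_j. \tag{1}$$

The adjacency matrix $W^0$ is binary with zero diagonal. The weights lie in the box

$$\mathcal B=\{W:\ w_-W^0_{ij}\le NW_{ij}\le w_+W^0_{ij}\},\qquad 0\le w_-<w_+.$$

The network is stable when the spectral radius $\rho=\rho(W)$ is below one. Its slowest time constant is then

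$$T=\frac{\tau}{1-\rho}.$$

The input $\mu>0$ represents external drive minus slowly adapting inhibition. It is set so that the stationary rates $r_i$ have population mean $\bar r$. Every $\rho<1$ is compatible with this, so homeostasis does not select $T$.

As in [1,2,11], learning takes place on a separate slow time $t$:

$$\frac{dW_{ij}}{dt}=F_{ij}(W)=\int L(s)\big(r_ir_j+C_{ij}(s)\big)\,ds. \tag{2}$$

Here $C$ is the exact stationary cross-covariance. Any component of Eq. (2) that points out of $\mathcal B$ is set to zero. Time $t=0$ is the end of training.

The window is $L(s)=f_+e^{-s/\tau_+}$ for $s\ge0$ and $L(s)=-f_-e^{s/\tau_-}$ for $s<0$, with $f_+>f_->0$. Put

$$S=f_+\tau_+-f_-\tau_-,\qquad J=\tau_+\tau_-(f_+-f_-),\qquad g(T)=\frac{T^2}{(T+\tau_+)(T+\tau_-)}.$$

A symmetric correlation with decay time $T$ drives plasticity in proportion to $\Lambda(T)=\int L(s)e^{-|s|/T}ds$. Integration gives

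$$T\Lambda(T)=g(T)\,(J+ST). \tag{3}$$

When $S<0$, fast correlations potentiate and slow ones depress. The sign changes at

$$T_*=\frac{\tau_+\tau_-(f_+-f_-)}{f_-\tau_--f_+\tau_+}. \tag{4}$$

This time can be much longer than the window. For $\tau_+=15$ ms, $\tau_-=30$ ms and a 4% excess of depression, it is 360 ms.

A symmetric calculation shows how $T_*$ enters the setting of [1]. Take identical, fully connected assemblies with shared inhibition, use linear response theory, and ignore the weight bounds. Let $p_\Delta$ be the difference between within- and cross-assembly coupling. Summing over all paths gives, while the network is stable (Methods, 5.8),

$$\frac{dp_\Delta}{dt}=\frac{\bar r\,p_\Delta(2-p_\Delta)}{2\tau^2}\,T_\Delta\Lambda(T_\Delta),\qquad T_\Delta=\frac{\tau}{1-p_\Delta}. \tag{5}$$

If $T_*>\tau$, this equation has an attractor at $T_\Delta=T_*$. The calculation assumes a symmetry that competition between synapses can break. Our main result needs no symmetry.

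### 3.2 Reinforcement halts near $T_*$ in well connected networks

Call the network *well connected* if $w_->0$ and, for some integer $\ell\ge1$ and some $d>0$, every entry of $(W^0)^\ell$ is at least $dN^{\ell-1}$. This allows unequal degrees, arbitrary weights in $\mathcal B$, and any arrangement of assemblies.

**Theorem 1.** *There is a constant $K=K(w_-,w_+,\ell,d)$ with the following property. Start Eq. (2) from a stable, well connected network, and put*

$$h=\frac{K\tau\,\big(\|L\|_1+N|S|\bar r\tau\big)}{J}.$$

*(a) If $S<0$ and $T_*\ge2\tau_-$, the network is stable for all time, and*

$$T(t)\le\max\{T(0),(1+4h)T_*\}.$$

*(b) Suppose in addition that $h\le1/8$ and $g(T(0))>2h$, and that the bounds satisfy $\rho(w_-W^0/N)\le1-\tau/T_*$ and $\rho(w_+W^0/N)\ge1$. Then there is a finite $t_0$ such that*

$$|T(t)-T_*|\le4h\,T_*\qquad\text{for all }t\ge t_0.$$

*(c) If instead $S\ge0$, $g(T(0))>h$ and $\rho(w_+W^0/N)\ge1$, then $\rho$ reaches one in finite time.*

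With everything else fixed, $h=O(\tau)$ as $\tau\to0$. For fast synapses, the final timescale is therefore independent of the wiring, the firing rate and the weight bounds, to leading order. The condition on $T(0)$ in (b) is a training threshold, and $T(0)\ge\tau_-$ always suffices. Part (c) shows that the depression bias is what prevents the instability.

The proof shows that one collective mode dominates every covariance. Above the training threshold and away from $T_*$, *all* synapses then drift in the same direction (Methods, 5.2–5.3).

### 3.3 The mean field theory continues through the critical point

We next take the balanced scaling of [1]. In this subsection, neuronal time is measured in units of $\tau$, and

$$\tau_+=a,\quad\tau_-=b,\quad f_+a=1,\quad f_-b=1+\delta/N,\qquad 1\le a<b,\quad\delta>0. \tag{6}$$

Then $T_*=N(b-a)/\delta-a$, which corresponds to $1-\rho$ of order $1/N$. We now allow $w_-=0$ and do not assume that $h$ is small.

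The adjacency matrix is random and partially symmetric. The pairs $(W^0_{ij},W^0_{ji})$, $i<j$, are independent. They equal $(1,0)$ and $(0,1)$ with probability $\pi_1>0$ each, and $(1,1)$ with probability $\pi_2>0$. Write $p_0=\pi_1+\pi_2$ and $W^0=U_1+U_2$, where $U_1$ holds the one-way synapses and $U_2$ the reciprocated ones.

Let $y_1/N$ and $y_2/N$ be the weights of the two classes. The mean weight and excess reciprocal weight of [1] become

$$p=\pi_1y_1+\pi_2y_2,\qquad q=\pi_2y_2-p_0p.$$

With $\alpha=1/(1+a)$ and $\beta=1/(1+b)$, define

$$\Phi(p)=(\alpha-\beta)\,p\left[\frac{1-p/2}{(1-a\alpha p)(1-b\beta p)}-1\right],$$

$$d_1=\alpha y_1+\Phi(p)-\delta\bar r,\qquad d_2=(\alpha-\beta)y_2+\Phi(p)-\delta\bar r.$$

The function $\Phi$ sums all motifs with two or more synapses. It stays finite at the instability, where $\Phi(1)=(b-a)/2-(\alpha-\beta)$. The mean field equations are

$$\dot y_k=\bar r\,(d_k-m),\qquad p\le1,\quad m\ge0,\quad m(1-p)=0, \tag{7}$$

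with each $y_k$ stopped at the bounds $w_\pm$. The multiplier $m$ acts only at criticality.

**Theorem 2.** *Let all synapses start at weight $y_0/N$, with $y_0\ge w_-$ and $p_0y_0<1<p_0w_+$. Assume*

$$(\alpha-\beta)y_0+\Phi(p_0y_0)>\delta\bar r,\qquad \Phi(1)>\delta\bar r,\qquad \pi_1w_++\pi_2w_-\ne1.$$

*(a) Eq. (7) has a solution on which both weights grow until $p=1$, at a finite time $t_1$. Afterwards $p=1$ and $m\ge\Phi(1)-\delta\bar r$. The weights stop changing at a finite time $t_2\ge t_1$, with*

$$q=\max\{\pi_2w_-,\,1-\pi_1w_+\}-p_0.$$

*This is the smallest value of $q$ compatible with $p=1$ and the bounds.*

*(b) Let $\bar W=(y_1U_1+y_2U_2)/N$ and fix $t_{\max}$. With probability tending to one as $N\to\infty$, the solution of Eq. (2) is stable on $[0,t_{\max}]$. Moreover, in probability,*

$$\sup_{t\le t_{\max}}\|W(t)-\bar W(t)\|_F\to0,\qquad \int_0^{t_{\max}}\left(\frac{T(t)}{T_*}-\frac{2m(t)}{b-a}\right)^2dt\to0.$$

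The Frobenius norm $\|\cdot\|_F$ here is the root mean square error in the rescaled weights $NW_{ij}$.

At criticality, the multiplier acts as a subtractive normalization [12], although the plasticity rule contains none. Between $t_1$ and $t_2$, one-way synapses grow at the expense of reciprocated ones. If $w_-=0$ and $\pi_1w_+>1$, the reciprocated weight $y_2$ first grows and then falls to zero. Thus the reinforcement of reciprocal connectivity found in [1] can be transient.

As an example, take $\tau=2$ ms, $\tau_+=15$ ms, $\tau_-=30$ ms, a rate of 5 Hz and $\delta=20$. Let $\pi_1=0.08$, $\pi_2=0.07$, $w_-=0$, $w_+=10$ and $y_0=10/3$. The assembly starts at $p=1/2$, and the final value of $2m/(b-a)$ is $0.97$. The limiting timescale is within 3% of Eq. (4).

### 3.4 Reinforced assemblies have large, slow rate fluctuations

Write $\langle z\rangle=N^{-1}\sum_iz_i$, with products of vectors taken entrywise. Let $v$ and $u$ be the right and left Perron vectors of $W$, normalized by $\langle v\rangle=\langle uv\rangle=1$.

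**Theorem 3.** *Fix $\tau$ and $\bar r$. Take a sequence of stationary networks with frozen weights, either well connected with common constants or given by Theorem 2. Suppose that $T/(N\tau)\to\vartheta\in(0,\infty)$ and $\langle u^2v\rangle\to\chi$. Put $V=\chi\vartheta\bar r/(2\tau)$.*

*(a) The activity $Z_N(s)=\langle u\,x(Ts)\rangle$ converges in law to the stationary diffusion*

$$dZ=(\bar r-Z)\,ds+\sqrt{2VZ/\bar r}\;d\xi,$$

*where $\xi$ is Brownian motion. Its marginal is the Gamma law with mean $\bar r$ and variance $V$. Also, $\max_i\mathbb E|\lambda_i(Ts)-v_iZ_N(s)|^2=O(1/N)$.*

*(b) Spike counts in a window of fixed length $s_0$ satisfy, uniformly in $i,j$,*

$$\operatorname{Cov}(n_i,n_j)=\bar rv_is_0\mathbf 1_{i=j}+Vv_iv_js_0^2+o(1).$$

*(c) The linear Fisher information of the total count $n=\sum_in_i$ about a sustained change in $\mu$ is*

$$\frac{(\partial_\mu\mathbb En)^2}{\operatorname{Var}n}\sim\frac{\langle u\rangle^2}{\chi}\,\frac{2NT}{\bar r}\asymp N^2.$$

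Under the scaling (6), the states reached in Theorem 1(b) satisfy these hypotheses along subsequences. In Theorem 2, $\chi=1$ and $\langle u\rangle\to1$.

Diffusion limits of this type are known for Hawkes processes that are placed near instability by assumption [13,14]. Part (a) is the version needed for the heterogeneous weights that STDP produces.

Uncoupled neurons carry information $Ns_0/\bar r$. For a random assembly, part (c) replaces the counting window $s_0$ by $2T$. The improvement comes from temporal integration, so it applies to stimuli that last longer than $T$.

## 4 Discussion

### 4.1 Timing-based growth ends in rate-based depression

In [1], timing-based learning is organized by a repeller and rate-based learning by an attractor. Our results connect the two. For a random assembly, in units of $\tau$, the multiplier is $m=\delta V/\bar r$. The depression terms in Eq. (7) then combine into

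$$-\bar r(\delta\bar r+m)=-\delta\,\mathbb EZ^2.$$

Spike timing strengthens the assembly until it generates rate fluctuations large enough for chance coincidences to stop the growth. The $1/N$ depression bias, which [1] needs so that spike timing can matter, is also the bias that leaves these fluctuations of order one.

### 4.2 The window predicts an intrinsic timescale

Eq. (4) relates a synaptic measurement to a network measurement. A depression bias of a few percent gives hundreds of milliseconds, the order of the intrinsic timescales reported in cortex [15]. Within the model, halving a small bias approximately doubles the timescale, while changing the target rate leaves it unchanged to leading order.

### 4.3 Scope of the theory

The theorems concern linear Poisson neurons, whereas [1] simulates integrate-and-fire neurons. Fast inhibitory feedback enters only Eq. (5). We take the averaged equation (2) as the model, which presumes that homeostasis and learning are slow even compared with $T$.

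Theorem 1 holds for all time, but it needs a positive floor and its constant $K$ may be large. It does not assert that individual weights converge. Theorem 2 has explicit conditions and allows a zero floor, but it covers fixed time intervals. We have not proved an all-time result for finite networks with a zero floor.

## 5 Methods

### 5.1 Network model

We set $\tau=1$ until Section 5.8 and write $\varepsilon=1-\rho=1/T$. The operator norm is $\|\cdot\|$, the Frobenius inner product is $(\cdot,\cdot)$, and $|z|_2=\langle z^2\rangle^{1/2}$. The symbol $O_F$ denotes a bound in Frobenius norm. Implied constants, and positive constants $c$, do not depend on $N$.

The stationary rates are $r=\mu(I-W)^{-1}\mathbf 1$. Since $r=\mu\mathbf 1+Wr$,

$$\mu\le\bar r,\qquad r_i\le(1+w_+)\bar r. \tag{8}$$

Put $D=\operatorname{diag}(r)$ and $R(s)=We^{-(I-W)s}$. Hawkes' formula [16] states that the covariance consists of an atom $D$ at zero lag and the density

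$$C(s)=R(s)D+\int_0^\infty R(s+s')DR(s')^\top ds',\qquad C(-s)=C(s)^\top\quad(s>0). \tag{9}$$

We define $F$ using this density, since there are no autapses.

The field $F$ is smooth where $\rho<1$. A locally Lipschitz field constrained to a closed convex set has a unique maximal solution, whose velocity is almost everywhere the projection of the field onto the tangent cone [17, Ch. III]. Our solution therefore continues as long as $\rho$ stays away from one. The projection is 1-Lipschitz in the field. It alters only components that point out of $\mathcal B$, so

$$(\dot W,W-X)\le(F(W),W-X)\qquad\text{for all }X\in\mathcal B. \tag{10}$$

### 5.2 The slow mode dominates the drift

Write $W=\rho P+B$, where $P=vu^\top/N$. Then $P^2=P$ and $PB=BP=0$.

**Lemma 1.** *In a stable, well connected network, $\rho$, $u_i$ and $v_i$ are at least $c$. Also, for some $\gamma<1$ and all $n\ge1$,*

$$u_i,v_i=O(1),\qquad (B^n)_{ij}=O(\gamma^n/N). \tag{11}$$

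*The constants depend only on $w_\pm,\ell,d$.*

*Proof.* Every entry of $W^\ell$ lies between $dw_-^\ell/N$ and $w_+^\ell/N$. Hence $\rho^\ell\ge dw_-^\ell$. The identities $\rho^\ell v=W^\ell v$ and $\rho^\ell u^\top=u^\top W^\ell$ give $v_i\asymp1$ and $u_i\asymp\langle u\rangle$. The normalization then gives $u_i\asymp1$.

The matrix $Q_{ij}=W_{ij}v_j/(\rho v_i)$ is stochastic, with invariant law $\nu_j=u_jv_j/N$. It satisfies $Q_{ij}=O(1/N)$ and $(Q^\ell)_{ij}\ge c/N$, where we may take $c<1$. Doeblin's contraction yields

$$\sum_k|(Q^{n-1})_{ik}-\nu_k|\le2(1-c)^{\lfloor(n-1)/\ell\rfloor}.$$

One more multiplication by $Q$ gives $(Q^n)_{ij}-\nu_j=O(\gamma^n/N)$. Finally,

$$(B^n)_{ij}=\rho^n\frac{v_i}{v_j}\big((Q^n)_{ij}-\nu_j\big).\qquad\square$$

Now let $W\in\mathcal B$ be any stable matrix satisfying (11). Expanding the exponential gives

$$R(s)=\rho e^{-\varepsilon s}P+H(s),\qquad H(s)=e^{-s}\sum_{n\ge1}\frac{s^{n-1}B^n}{(n-1)!}. \tag{12}$$

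Thus $H_{ij}(s)=O(e^{-(1-\gamma)s}/N)$ and $R_{ij}(s)=O(1/N)$. Put $\sigma^2=\langle u^2r\rangle$, so that $PDP^\top=\sigma^2vv^\top/N$. Substitution into Eq. (9) gives

$$C(s)=\frac{\rho^2\sigma^2T}{2N}\,e^{-|s|/T}\,vv^\top+\tilde C(s), \tag{13}$$

where $\tilde C(-s)=\tilde C(s)^\top$ and, for $s>0$,

$$\tilde C(s)=R(s)D+\int_0^\infty\Big[\rho e^{-\varepsilon(s+s')}PDH(s')^\top+H(s+s')DR(s')^\top\Big]ds'. \tag{14}$$

By (8), each entry of the integrand is a sum of $N$ terms of size $O(\bar re^{-(1-\gamma)s'}/N^2)$. Therefore

$$\tilde C_{ij}(s)=O(\bar r/N),\quad\text{uniformly in }s\text{ and in }\rho<1. \tag{15}$$

Integrating against the window, we obtain

$$NF_{ij}=\tfrac12\rho^2\sigma^2v_iv_j\,T\Lambda(T)+O\big(\bar r\|L\|_1+N|S|\bar r^2\big). \tag{16}$$

The implied constant does not depend on $L$ or $\bar r$.

### 5.3 Proof of Theorem 1

By Lemma 1, the coefficient of $T\Lambda(T)$ in Eq. (16) is at least $c\bar r$. Choose $K$ so that the first term is at least twice the error bound whenever $|T\Lambda(T)|\ge Jh$. Eq. (3) then gives a sign rule:

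> If $g(T)\,|1+ST/J|\ge h$, every $F_{ij}$ has the sign of $J+ST$, and $N|F_{ij}|\ge c\bar r\|L\|_1$.

The spectral radius is nondecreasing in the entries of a nonnegative matrix. So $T$ moves monotonically while the rule applies. If the rule applies for a time $w_+/(c\bar r\|L\|_1)$, every weight reaches the corresponding bound.

(a) The conditions $S<0$ and $f_+>f_-$ imply $\tau_->\tau_+$. Since $g$ is increasing, $g(T)>1/4$ for $T\ge\tau_-$. Also $1+ST/J=1-T/T_*$. Hence all drifts are negative when $T\ge(1+4h)T_*$, and $T$ cannot increase there. This proves the bound, and with it global existence.

(b) Consider the open interval

$$\mathcal I=\{T:\ g(T)>2h,\ T<(1-4h)T_*\}.$$

It is nonempty, because $(1-4h)T_*\ge\tau_-$ and $2h\le1/4$. All drifts are positive for $T\in\mathcal I$. Indeed, if $T\le T_*/2$, the two factors in the sign rule are at least $2h$ and $1/2$. Otherwise they are at least $1/4$ and $4h$.

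A trajectory in $\mathcal I$ therefore has nondecreasing $T$. It must leave through the upper endpoint in finite time. If it did not, it would reach $w_+W^0/N$, which is not stable. By continuity and monotonicity, it cannot re-enter from above.

Similarly, a trajectory with $T>(1+4h)T_*$ leaves that region in finite time and never returns. If it stayed, it would reach $w_-W^0/N$, where $T\le T_*$. Since $g(T(0))>2h$, these cases cover every initial state outside the claimed interval.

(c) For $S\ge0$, all drifts are positive whenever $g(T)>h$, and this condition persists. A solution that stayed stable for all time would reach $w_+W^0/N$, a contradiction. Hence $\rho$ increases to one in finite time. $\square$

### 5.4 Drift of a nearly homogeneous network

In Sections 5.4–5.6, constants may depend on the fixed parameters of Theorem 2. Put $\Pi=\mathbf 1\mathbf 1^\top/N$ and

$$m_N=\frac{\delta}{2N(1-\rho)}.$$

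**Lemma 2.** *There is $\eta_0>0$ with the following property. Let $W\in\mathcal B$ be stable, let $p\in[p_0y_0,1]$, and suppose $\|W-p\Pi\|\le\eta$, where $1/N\le\eta\le\eta_0$. Then (11) holds, and*

$$\rho=(W,\Pi)+O(\eta^2),\qquad\nabla\rho=\Pi+O_F(\eta), \tag{17}$$

$$F(W)=\bar r\Big[\alpha W-\beta W^\top+\big(\Phi(p)-\delta\bar r-m_N\big)\Pi\Big]+O_F\big((1+m_N)\eta\big). \tag{18}$$

*Proof.* We first locate the slow mode. On the circle $|z-p|=p/2$, the resolvents of $W$ and $p\Pi$ differ by $O(\eta)$. So $W$ has one simple eigenvalue $p+O(\eta)$, whose spectral projection is within $O(\eta)$ of $\Pi$. The remaining part of $W$ has norm $O(\eta)$. This eigenvalue is therefore $\rho$, and $\|B\|=O(\eta)$. Since $P-\Pi$ has rank at most two, $P=\Pi+O_F(\eta)$.

The identities $P\mathbf 1=\langle u\rangle v$ and $P^\top\mathbf 1=u$ give $|v-\mathbf 1|_2+|u-\mathbf 1|_2=O(\eta)$. The eigenvector equations give $0\le v_i\le w_+/\rho$ and $0\le u_i\le w_+\langle u\rangle/\rho$. Thus $B_{ij}=O(1/N)$, and the rows and columns of $B$ have Euclidean norm $O(N^{-1/2})$. It follows that $(B^n)_{ij}=O(\|B\|^{n-2}/N)$ for $n\ge2$, which proves (11).

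Eq. (17) follows from $\nabla\rho=P^\top$ and

$$(W,\Pi)-\rho=N^{-1}(\mathbf 1-u)^\top(W-\rho I)(\mathbf 1-v).$$

For the rates, write

$$r=\mu T\langle u\rangle v+\mu(I-B)^{-1}(\mathbf 1-P\mathbf 1).$$

The second term is $O(\eta)$ in $|\cdot|_2$. Averaging shows that the coefficient of $v$ is $\bar r+O(\eta)$. Hence $|r-\bar r\mathbf 1|_2=O(\eta)$. Consequently

$$\sigma^2=\bar r+O(\eta),\qquad vv^\top/N=\Pi+O_F(\eta),\qquad Srr^\top=-\delta\bar r^2\Pi+O_F(\eta).$$

We next estimate Eq. (14), uniformly in $s$.

- Eq. (12) gives $\|H(s)\|=O(\eta e^{-s/2})$. Since $\|P\|_F$, $\|R\|_F$ and $\|D\|$ are bounded, the integral is $O_F(\eta)$.
- The entries of $R$ are $O(1/N)$, so $R(s)(D-\bar rI)=O_F(\eta)$.
- The bound $\|B^n\|_F\le\|B\|_F\|B\|^{n-1}$ gives $H(s)=e^{-s}B+O_F(\eta)$.

Together these give, for $s>0$,

$$\tilde C(s)=\bar r\big[e^{-s}W+\rho(e^{-\varepsilon s}-e^{-s})\Pi\big]+O_F(\eta).$$

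Put $\Gamma=(b-a)/[(1+a\varepsilon)(1+b\varepsilon)]$. The $\delta/N$ part of the window contributes $O_F(1/N)$ against $\tilde C$, so

$$\int L\tilde C\,ds=\bar r\big[\alpha W-\beta W^\top+\rho(\varepsilon\Gamma-\alpha+\beta)\Pi\big]+O_F(\eta).$$

For the slow term in Eq. (13), we use $m_N\varepsilon=\delta/(2N)$ to get

$$\tfrac12\rho^2T\Lambda(T)=\tfrac12\rho^2\Gamma-\frac{\rho^2m_N}{1+b\varepsilon}=\tfrac12\rho^2\Gamma-m_N+O(1/N).$$

Finally,

$$\rho(\varepsilon+\rho/2)\Gamma-\rho(\alpha-\beta)=\Phi(\rho)=\Phi(p)+O(\eta).$$

Adding the contributions proves Eq. (18). $\square$

### 5.5 Solution of the mean field equations

We prove Theorem 2(a). Since $a\alpha\ge1/2$, the function $\Phi$ is nonnegative and increasing on $[0,1]$. Whenever $y_1\ge y_2$,

$$d_1-d_2\ge\beta y_1. \tag{19}$$

*Growth.* Set $m=0$. Initially $d_1>d_2>0$. Each $d_k$ is nondecreasing in both weights, so each weight grows at speed at least $\bar rd_2(0)$ until it reaches $w_+$. Eq. (19) preserves $y_1\ge y_2$. Because $p_0w_+>1$, the mean $p$ reaches one at a finite time $t_1$. At that time $w_-<y_2\le1/p_0\le y_1$.

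*Competition.* While $y_1<w_+$ and $y_2>w_-$, set $m=(\pi_1d_1+\pi_2d_2)/p_0$. Then $\dot p=0$ and

$$\dot y_1=\frac{\bar r\pi_2}{p_0}(d_1-d_2),\qquad\dot y_2=-\frac{\bar r\pi_1}{p_0}(d_1-d_2).$$

By Eq. (19), $d_1-d_2\ge\beta/p_0$, so a bound is reached at a finite time $t_2$. This phase is empty if $y_1(t_1)=w_+$.

*Rest.* Since $\pi_1w_++\pi_2w_-\ne1$, exactly one class is at a bound. If $y_1=w_+$, set $m=d_2$. If $y_2=w_-$, set $m=d_1$. The interior class then has zero drift, and Eq. (19) presses the other against its bound.

In the last two phases, $m\ge d_2\ge\Phi(1)-\delta\bar r>0$, so Eq. (7) holds. The constraints $p=1$, $y_1\le w_+$ and $y_2\ge w_-$ force $\pi_2y_2\ge\max\{\pi_2w_-,1-\pi_1w_+\}$. The final state attains this bound. $\square$

### 5.6 Convergence through the critical point

We prove Theorem 2(b) in four steps.

**The random graph.** Let $X=U_k-\mathbb EU_k$. In the expansion of $\mathbb E\operatorname{tr}[(XX^\top)^2]$, terms with four distinct indices vanish. Hence $\mathbb E\|X\|^4=O(N^3)$. With probability tending to one,

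$$\|U_k/N-\pi_k\Pi\|\le\eta_N:=N^{-1/5},\qquad k=1,2.$$

The rest of the argument is deterministic and applies to any sequence of such graphs.

Put $e(t)=\|W-\bar W\|_F$, so that $e(0)=0$. We work up to the first time at which $e$ reaches a small constant $e_0$. Until then, Lemma 2 applies with $p=p(t)$ and $\eta=e+O(\eta_N)$. Eqs. (17) and (18) give

$$\|\dot W\|_F=O(1+m_N),\qquad\dot\rho=(\Pi,\dot W)+O\big((1+m_N)\eta\big). \tag{20}$$

**The multiplier is bounded.** Suppose $m_N\ge m_0:=1+2(\alpha w_++\Phi(1))$. Every entry of the main term in Eq. (18) is then at most $-\bar rm_N/(2N)$.

Also $\rho=1-O(1/N)$, so $(W,\Pi)=1+O(\eta)$. With every weight at its floor, this quantity would be $p_0w_-+o(1)$, and $p_0w_-<1$. So at least $cN^2$ synapses are above the floor and free to decrease. Because the projection is 1-Lipschitz, Eq. (20) gives

$$\dot\rho\le-cm_N+O(m_N\eta)<0$$

for small $e_0$ and large $N$. Since $m_N(0)\to0$, we conclude that $m_N\le m_0$. In particular, the network stays stable.

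**The weights converge.** The matrix $\bar W$ follows the projection of the field

$$\bar F=\bar r\big[\alpha\bar W-\beta\bar W^\top+(\Phi(p)-\delta\bar r-m)\Pi\big].$$

Apply inequality (10) to both trajectories, and use Eq. (18):

$$\tfrac12\frac{d}{dt}e^2\le(F-\bar F,W-\bar W)\le O(e^2+\eta e)-\bar r(m_N-m)(\Pi,W-\bar W).$$

By Eq. (17), $(\Pi,W-\bar W)=\rho-p+O(\eta^2+\eta_N)$. The singular term has a favorable sign, up to $O(1/N)$. Indeed, since $m(1-p)=0$,

$$-(m_N-m)(\rho-p)=m_N(1-\rho)-m_N(1-p)-m(1-\rho)\le\frac{\delta}{2N}.$$

Both multipliers are bounded, so $\frac{d}{dt}e^2\le O(e^2+\eta_N)$. Gronwall's inequality gives $e^2=O(\eta_N)$ on $[0,t_{\max}]$. For large $N$, the level $e_0$ is therefore never reached on this interval. Also $\rho\to p$ uniformly.

**The multiplier converges.** For $t<t_1$ we have $p<1$, so $m_N\to0=m$ boundedly.

Now let $\mathcal J$ be the part of the competition phase, or of the rest phase, that lies in $[0,t_{\max}]$. Call a class *free* if $y_k$ is strictly between the bounds in the interior of $\mathcal J$. Let $\pi_f>0$ be the total density of the free classes. By construction, $\sum_{\rm free}\pi_kd_k=\pi_fm$.

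Define $\phi_k=(U_k/N,\dot W)$. These functions are bounded and their primitives converge, so $\phi_k\to\pi_k\dot y_k$ weakly in $L^2(\mathcal J)$. Eq. (18) gives

$$\phi_k=\bar r\theta_k(d_k-m_N)+o(1). \tag{21}$$

Here $N^2\theta_k$ counts the synapses of class $k$ that no bound prevents from moving in the direction of $d_k-m_N$.

For a free class, $e\to0$ implies $\theta_k\to\pi_k$ at interior times. Hence, in $L^2(\mathcal J)$,

$$\sum_{\rm free}\phi_k=\bar r\pi_f(m-m_N)+o(1). \tag{22}$$

The left side tends weakly to $\dot p=0$. So $m_N\to m$ weakly.

For a class that is not free, Eq. (21) gives $m_N\phi_k\le d_k\phi_k+o(1)$. Moreover $\int_{\mathcal J}d_k\phi_k\to0$, because $\dot y_k=0$. Next, since $1\le T\le2Nm_0/\delta$,

$$\int_{\mathcal J}m_N\dot\rho\,dt=\frac{\delta}{2N}\int_{\mathcal J}\frac{d}{dt}\log T\,dt=O\!\left(\frac{\log N}{N}\right).$$

By Eq. (20), $\dot\rho=\phi_1+\phi_2+o(1)$. Combining these facts with Eq. (22) yields

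$$\int_{\mathcal J}m_N(m_N-m)\,dt\le o(1).$$

Weak convergence gives $\int_{\mathcal J}m(m_N-m)\,dt\to0$. Subtracting shows that $m_N\to m$ in $L^2(\mathcal J)$. The theorem follows because $T/T_*=2m_N/(b-a)+O(1/N)$. $\square$

### 5.7 Rate fluctuations and Fisher information

We prove Theorem 3. In both cases (11) holds, and $\langle u\rangle\ge1/\max_iv_i\ge c$. Multiplying $(I-W)r=\mu\mathbf 1$ by $u^\top$ gives $\mu\langle u\rangle=\varepsilon\langle ur\rangle$, so $\mu=O(1/N)$. Summing $r=\mu\sum_{n\ge0}W^n\mathbf 1$ with (11), and then averaging, gives

$$r_i=\rho\langle ur\rangle v_i+O(1/N),\qquad\langle ur\rangle=\bar r+O(1/N). \tag{23}$$

Thus $\sigma^2\to\chi\bar r$ and $\sigma^2T/(2N)\to V$.

(a) The processes $M_j=n_j-\int\lambda_j\,ds$ are orthogonal martingales with predictable variation $\int\lambda_j\,ds$. Eq. (1) reads $dx=-(I-W)(x-r)\,ds+dM$. For $Y=\langle ux\rangle$ this gives

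$$dY=\varepsilon(\langle ur\rangle-Y)\,ds+N^{-1}u^\top dM,\qquad\operatorname{Var}Y=\frac{\sigma^2T}{2N}.$$

By Eq. (12), at each fixed time,

$$\lambda(s)-r=\rho v\big(Y(s)-\langle ur\rangle\big)+\int_{-\infty}^{s}H(s-s')\,dM(s').$$

Component $i$ of the integral has variance $\sum_jr_j\int H_{ij}^2=O(1/N)$. With Eq. (23), this gives $\mathbb E|\lambda_i-v_iY|^2=O(1/N)$.

The process $Z_N(s)=Y(Ts)$ therefore has jumps of size $O(1/N)$ and drift $\bar r-Z_N+O(1/N)$. Its predictable variation grows at the rate

$$\frac TN\langle u^2\lambda\rangle=\vartheta\chi Z_N+o(1),$$

where the error tends to zero in mean, uniformly in time.

We apply the diffusion approximation theorem [18, Theorem 7.4.1]. It gives convergence in law under the following conditions: the initial laws converge; the jumps vanish uniformly; the integrated errors in drift and variation vanish locally uniformly in probability; and the limit has continuous coefficients and a well-posed martingale problem. The last condition holds for drift $\bar r-z$ and variance $\vartheta\chi|z|$, by the Yamada–Watanabe criterion.

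The initial laws are tight, since $Z_N\ge0$ has bounded mean. Every subsequential limit is thus a stationary square-root diffusion with these coefficients. Its unique invariant law is the stated Gamma law, which proves (a).

(b) By Eqs. (13) and (15), $C_{ij}(s)=Vv_iv_j+o(1)$ uniformly for $|s|\le s_0$. Insert this and Eq. (23) into

$$\operatorname{Cov}(n_i,n_j)=r_is_0\mathbf 1_{i=j}+\int_{-s_0}^{s_0}(s_0-|s|)\,C_{ij}(s)\,ds.$$

(c) Summing (b) gives $\operatorname{Var}n\sim N^2Vs_0^2$. At fixed weights, $\mathbb En=N\bar rs_0$ is proportional to $\mu$, and $\bar r/\mu\sim\langle u\rangle T$. The information is therefore asymptotic to $\langle u\rangle^2T^2/V$. Substituting $V\sim\chi\bar rT/(2N)$ completes the proof. $\square$

### 5.8 Several assemblies with shared inhibition

It remains to derive Eq. (5). In linear response theory, the spectrum is $\hat C=(I-\hat K)^{-1}\hat C^0(I-\hat K^*)^{-1}$, with $\hat C^0$ diagonal. Excitatory neurons have baseline spectrum $\bar r$ and interaction matrix $W/(1+i\omega\tau)$.

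Take at least two assemblies of $\kappa$ neurons each. Let $W$ equal $W_{AA}$ throughout the diagonal blocks and $W_{AB}$ elsewhere, and put $p_\Delta=\kappa(W_{AA}-W_{AB})$. Assume that all excitatory neurons have the same connections to and from the inhibitory population.

For distinct assemblies $A$ and $B$, the vector $z=(\mathbf 1_A-\mathbf 1_B)/\sqrt{2\kappa}$ is a left eigenvector of $\hat K$, with eigenvalue $p_\Delta/(1+i\omega\tau)$. Hence

$$z^\top\hat Cz=\bar r+\frac{\bar r\,p_\Delta(2-p_\Delta)}{(1-p_\Delta)^2+\omega^2\tau^2}.$$

Removing the atom at zero lag and inverting the transform gives

$$\kappa\big(C_{AA}(s)-C_{AB}(s)\big)=\frac{\bar r\,p_\Delta(2-p_\Delta)\,T_\Delta}{2\tau^2}\,e^{-|s|/T_\Delta}.$$

The chance coincidence terms cancel in the difference of the two drifts. Integration against $L$ gives Eq. (5).
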